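# Model change and null events: a short proof of the Kummerfeld–Danks theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** A method of inference should settle on the right model when the world holds still, and it should react promptly when the world does not. Kummerfeld and Danks showed that no statistical estimator meets both demands, consistency and diligence, provided that the data are independent and identically distributed within each regime and that one candidate distribution is absolutely continuous with respect to another. In this paper, we give a direct proof of their theorem, with no further restriction on the estimator, the sample space, or the metric. By holding the post-change observations fixed and lengthening the past, we obtain a single event that must have both probability zero and positive probability. The argument needs no intermediate notion of error and no likelihood ratio. It uses only countable additivity and Fubini's theorem for null sets.

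## 1 Introduction

Scientists ordinarily expect two things from a method that learns from accumulating data. If the process behind the data stays the same, the method should close in on it. If the process changes, the method should not take indefinitely long to follow. For example, a technician might weigh the same reference mass every morning to estimate the bias of a scale. Years of readings ought to give her an excellent estimate. But if someone knocks the scale out of alignment, those same years ought not to keep her from finding out.

Kummerfeld and Danks (2014a) made the second expectation precise under the name *diligence*. Their main theorem says that it conflicts with the first, *consistency*. The theorem assumes that the data are independent and identically distributed (i.i.d.) within each regime, and that one candidate distribution is absolutely continuous with respect to another.[1] It assumes no parametric form and no rate of convergence. Our aim is a proof that uses correspondingly little.

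We first describe the two virtues and locate the difficulty in showing that they conflict (Sect. 2). We then consider earlier ways of meeting that difficulty (Sect. 3), before explaining how a rearrangement of the data removes it (Sect. 4). Readers who want only the mathematics will find the definitions in Appendix 1 and the entire proof in Appendix 2.

[1] The i.i.d. assumption is tacit in the original article and explicit in its erratum (Kummerfeld and Danks 2014b). Appendix 4 shows that it cannot simply be deleted.

## 2 Model change and false alarms

A *framework* is a set of candidate distributions, and an *estimator* selects one of them on the basis of a finite data sequence. The estimator is *consistent* if, whenever all the data come from one candidate, its output converges in probability to that candidate. It is *diligent* if, for any change between candidates and any desired accuracy, there are a delay $k$ and a chance $\epsilon>0$ with the following property: however late the change comes, the estimate made $k$ observations afterwards is accurate with probability above $\epsilon$.

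A framework is *nontrivial* if it contains distinct distributions $B_1$ and $B_2$ such that every event of probability zero under $B_1$ also has probability zero under $B_2$. In that case, whatever a change to $B_2$ can produce might also have happened by chance under $B_1$. An estimator that reacts to the change must therefore sometimes raise a false alarm.

This observation does not yet prove the theorem, since consistency permits false alarms that become rare. We need to show that they do *not* become rare. For a fair coin that turns biased, this is easy. Every string of $k$ tosses has probability $2^{-k}$ under the fair coin, so a chance $\epsilon$ of reacting forces a chance of at least $2^{-k}\epsilon$ of a false alarm. For a scale with Gaussian errors, however, no constant factor bounds the new probabilities in terms of the old. Moreover, the readings that trigger a reaction can vary with both the length and the content of the earlier record. The difficulty is to control all of these records at once.

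## 3 Earlier arguments

Kummerfeld and Danks (2014a) proceed through a third property, that of being subject to *arbitrary errors*. They argue that consistency implies this property, and that diligence implies its negation. For the first implication, they collect the post-change blocks that would prevent convergence to $B_1$, argue that these form a null set, and transfer that fact to $B_2$. The idea of transferring a null set is theirs, and we keep it. Their set needs more care than the original appendix gives it, though, because the amount of earlier data that suffices can depend on the block, and convergence in probability need not hold for any individual block.[2] The erratum reissues the appendix. We have been able to consult only its opening, so our comparisons with their proof concern the original version.

A second approach comes from sequential change detection, where lower bounds on delay are obtained by a change of measure (Lai 1998; Saha and Ramdas 2026). The leanest version that we know is in Ramdas (2026, Sect. 2). One takes the Radon–Nikodym derivative $L$ of $B_2^k$ with respect to $B_1^k$ and truncates it at a level $K$, so that every set $A$ of blocks satisfies

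$$B_2^k(A)\le K\,B_1^k(A)+B_2^k(L>K).$$

Ramdas uses this inequality to bound the mean time to a false alarm. It also yields the Kummerfeld–Danks theorem if one chooses $K$ large, applies it to each earlier record, and averages over records. That route supplies quantitative information that ours does not. But it requires the Radon–Nikodym theorem, the passage to product measures, and a truncation estimate. Of these, we will need only the passage to products.

[2] Let $B_1$ be uniform on $[0,1]$ and let $B_2$ have density $2x$. Choose intervals $I_t$ whose lengths tend to zero but which cover every point infinitely often. Alter a consistent estimator so that it outputs $B_2$ at time $t$ whenever the latest observation lies in $I_t$. It remains consistent. Yet for every fixed nonempty final block, it outputs $B_2$ for infinitely many lengths of the earlier record.

## 4 A direct argument

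It is natural to picture a single data stream in which the change occurs later and later. On that picture, each change time has its own probability measure, and we must compare infinitely many measures with the no-change measure.

Suppose instead that we set aside the last $k$ observations once and for all, and place longer and longer records in front of them. For each length of record, the estimator's input has the same distribution as before. But there are now just two measures: one under which the reserved observations come from $B_1$, and one under which they come from $B_2$.

Now ask whether the estimator announces the change infinitely often along a sparse list of record lengths. Consistency lets us choose the list so that this has probability zero under the first measure. Diligence gives it probability at least $\epsilon$ under the second. Yet the two measures differ in only $k$ observations, and in each of them absolute continuity preserves null events. We thus obtain:

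**Theorem** (Kummerfeld and Danks) *If the framework is nontrivial and the data are i.i.d. within each regime, then every consistent estimator fails to be diligent.*

The device of the sparse list is classical. It is the Borel–Cantelli argument behind the $\epsilon$–$\delta$ characterization of absolute continuity (Rudin 1987, Theorem 6.11), and what it establishes here is an instance of contiguity (Le Cam 1960). Our contribution is to arrange the data so that this device proves the theorem directly. We write it out in Appendix 2 rather than citing it.

## 5 Conclusion

For i.i.d. data in a nontrivial framework, the conflict between consistency and diligence comes down to one event. Consistency makes it null, diligence makes it non-null, and absolute continuity says that finitely many observations cannot account for the difference. The proof uses consistency at only one distribution, and diligence for only one change at one accuracy. The result on arbitrary errors is no longer a prerequisite, and follows from the same argument (Appendix 3).

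## Appendix 1: Notation

Observations take values in an arbitrary measurable space. A framework $\mathbf F$ is a set of probability measures on that space, and $D$ is a metric on $\mathbf F$. An estimator $M$ maps finite data sequences to $\mathbf F$. We write $X_B^n$ for $n$ independent draws from $B$, and $M[X_{B_1}^n,X_{B_2}^k]$ for the output on two independent blocks, one after the other. The following definitions are those of Kummerfeld and Danks, with $n,k$ in place of their $n_1,n_2$. They presuppose that the events in them are measurable.

**Definition** $B_2$ is *absolutely continuous* with respect to $B_1$, written $B_2\ll B_1$, if every $B_1$-null event is $B_2$-null. A framework is *nontrivial* if it contains distinct $B_1,B_2$ with $B_2\ll B_1$.

**Definition** $M$ is *consistent* if, for all $B\in\mathbf F$ and $\delta>0$,

$$\Pr\big(D(M[X_B^n],B)<\delta\big)\to1\quad\text{as }n\to\infty.$$

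**Definition** $M$ is *diligent* if, for all distinct $B_1,B_2\in\mathbf F$ and all $\delta>0$, there are $\epsilon>0$ and $k$ such that

$$\Pr\big(D(M[X_{B_1}^n,X_{B_2}^k],B_2)<\delta\big)>\epsilon\quad\text{for every }n.$$

As usual, a sequence of independent observations is modeled by a product measure. We use Fubini's theorem in the following form (Halmos 1950, §36): for probability measures $\mu$ and $\nu$, a product-measurable set $U$ is $(\mu\times\nu)$-null if and only if its section $\{y:(z,y)\in U\}$ is $\nu$-null for $\mu$-almost every $z$.

## Appendix 2: Theorem: consistency ⇒ ¬ diligence

**Theorem** *In the setting of Appendix 1, if $\mathbf F$ is nontrivial and $M$ is consistent, then $M$ is not diligent.*

*Proof* Suppose that $M$ is diligent. Take distinct $B_1,B_2\in\mathbf F$ with $B_2\ll B_1$, put $\delta=D(B_1,B_2)/2$, and let diligence supply $\epsilon$ and $k$. Consider independent coordinates $Y_1,\dots,Y_k,X_1,X_2,\dots$, where each $X_i$ has law $B_1$. Call their joint law $P$ when each $Y_i$ has law $B_1$, and $Q$ when each $Y_i$ has law $B_2$. Let

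$$E_n=\big\{D(M[X_1,\dots,X_n,Y_1,\dots,Y_k],B_2)<\delta\big\}.$$

Diligence gives $Q(E_n)>\epsilon$ for every $n$. On $E_n$ the output is more than $\delta$ from $B_1$, so consistency gives $P(E_n)\to0$.

Choose $n(1)<n(2)<\cdots$ with $P(E_{n(j)})\le2^{-j}$. The events $U_m=\bigcup_{j>m}E_{n(j)}$ decrease, and satisfy $P(U_m)\le2^{-m}$ and $Q(U_m)>\epsilon$. Their intersection $U$ therefore has $P(U)=0$ and $Q(U)\ge\epsilon$.

Now pass from $P$ to $Q$ by switching the laws of $Y_1,\dots,Y_k$ one at a time. If $U$ is null before $Y_i$ is switched, then by Fubini almost every section of $U$ along $Y_i$ is $B_1$-null, hence $B_2$-null, and so $U$ is null afterwards. After $k$ switches we have $Q(U)=0$, a contradiction. □

## Appendix 3: Corollary: consistency ⇒ arbitrary errors

The same argument shows that, after a late enough change, a consistent estimator very probably stays near the old distribution throughout any prescribed stretch of new data.

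**Corollary** *In the setting of Appendix 1, let $M$ be consistent and let $B_1,B_2\in\mathbf F$ satisfy $B_2\ll B_1$. Fix $k\ge1$ and $\eta>0$. If the data change from $B_1$ to $B_2$ after $n$ observations, then the probability that the next $k$ outputs all lie within $\eta$ of $B_1$ tends to $1$ as $n\to\infty$.*

*Proof* Define $P$ and $Q$ as before, but now let

$$E_n=\bigcup_{i=1}^k\big\{D(M[X_1,\dots,X_n,Y_1,\dots,Y_i],B_1)\ge\eta\big\}.$$

Consistency, applied to each of these $k$ events, gives $P(E_n)\to0$. Suppose that $Q(E_n)>\epsilon$ for some $\epsilon>0$ and infinitely many $n$. Choosing the $n(j)$ among those $n$, the last two paragraphs of the preceding proof give a contradiction. Hence $Q(E_n)\to0$. □

For $0<\delta<D(B_1,B_2)$, take $\eta=D(B_1,B_2)-\delta$. The probability that even one of the $k$ outputs lies within $\delta$ of $B_2$ then tends to zero. This gives the arbitrary-errors lemma of Kummerfeld and Danks (2014a) for all such $\delta$.[3]

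[3] Their formulation allows every $\delta>0$, but some restriction is needed. If $\mathbf F=\{B_1,B_2\}$ and $\delta>D(B_1,B_2)$, then every output is within $\delta$ of $B_2$. The main theorem is unaffected.

## Appendix 4: Generalizing the assumptions

Two extensions require no new argument. The estimator may be randomized, since its independent random seed can be added as one more coordinate with the same law under $P$ and $Q$. Also, $D$ need not be a metric for the theorem to hold. It is enough that, for some $\delta>0$, no output is within $\delta$ of both $B_1$ and $B_2$.

The sampling assumption is more delicate. Kummerfeld and Danks (2014b) conjecture that it could be removed by using distributions over sequences of arbitrary length. If absolute continuity is then required only at each finite length, the theorem fails.

To see this, let $\mathbf F=\{A_0,A_1\}$, where under $A_a$ the observations are independent bits and the $t$-th bit equals $a$ with probability $t/(t+1)$. Every finite string has positive probability under both laws, so they are mutually absolutely continuous at every finite length. Let $M$ output $A_a$ whenever the latest bit is $a$. It is consistent, since $t/(t+1)\to1$. It is also diligent, with $k=1$ and $\epsilon=1/3$: the first bit after a change identifies the new law with probability at least $1/2$, whether or not the index $t$ restarts at the change.
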